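# SURROGATE OUTER BREGMAN PROJECTIONS FOR STOCHASTIC FEASIBILITY PROBLEMS WITHOUT BOUNDEDNESS ASSUMPTIONS

Claude

*Autonomous unpublished manuscript*

We study consistent, possibly infinite, systems $g(\omega,x)\le 0$, a.e., in a separable, uniformly convex and smooth Banach space. We assume only that $g$ is real valued, measurable in $\omega$, and convex and lower semicontinuous in $x$. The outer Bregman projection method of Butnariu and Resmerita also requires that the constraints be uniformly bounded on bounded sets and that a Bregman distance be convex in its second argument. We remove both requirements by replacing its averaging step with one Bregman projection onto a suitably weighted half space. The iterates then accumulate weakly only at solutions. With one more half space per step, they converge in norm to the Bregman projection of the initial point onto the solution set. Both results hold almost surely when the integrals are replaced by averages over independent samples whose size grows faster than $\log k$. An example in $\ell^2$ shows that the original method can fail when just one constraint is unbounded on bounded sets.

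## 1. INTRODUCTION

Let $(\Omega,\mathcal A,\mu)$ be a complete probability space and let $X$ be a separable, uniformly convex and smooth Banach space. Let $g:\Omega\times X\to\mathbb R$ satisfy:

$(C1)$ $g(\cdot,x)$ is measurable for every $x\in X$;

$(C2)$ $g(\omega,\cdot)$ is convex and lower semicontinuous, hence continuous, for every $\omega\in\Omega$.

The *stochastic convex feasibility problem* asks for a point of the closed convex set

$$Q=\{x\in X: g(\omega,x)\le 0,\ \text{a.e.}\}. \tag{1}$$

We assume throughout that $Q\neq\emptyset$, and we write $g^+=\max\{g,0\}$.

Fix $r\in(1,\infty)$. Put $f(x)=\|x\|^r$, let $J=f':X\to X^*$ be the corresponding duality mapping, and let

$$D_f(y,x)=f(y)-f(x)-\langle Jx,y-x\rangle .$$

The Bregman projection $\Pi_C^f(x)$ is the unique minimizer of $D_f(\cdot,x)$ over a nonempty closed convex set $C$. Given $x^k$ and a measurable selector $\Gamma_k(\omega)\in\partial g(\omega,\cdot)(x^k)$, the *Outer Bregman Projection Method (OBPM)* of Butnariu and Resmerita [9] forms the half spaces

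$$H_k(\omega)=\{y\in X: g(\omega,x^k)+\langle\Gamma_k(\omega),y-x^k\rangle\le0\} \tag{2}$$

and sets

$$x^{k+1}=\int_\Omega \Pi^f_{H_k(\omega)}(x^k)\,d\mu(\omega). \tag{3}$$

The main theorem of [9] states that this sequence is bounded and that its weak accumulation points lie in $Q$. It needs two further hypotheses:

$(C3)$ for every bounded set $B\subset X$ there is $M_B>0$ such that, for each $x\in B$, $|g(\omega,x)|\le M_B$ a.e.;

$(C4)$ $D_f(z,\cdot)$ is convex for some $z\in Q$.

Under one more condition, on the modulus of total convexity of $f$, it also gives $g^+(\cdot,x^k)\to0$ in mean.

Both hypotheses are restrictive. In $\ell^p$ with $r=p>2$, condition $(C4)$ holds only if $0$ is already a solution [9, Subsection 3.5]. In infinite dimensions, $(C3)$ can fail even for a single constraint. For instance, it fails for constraints of critical exponential growth in Sobolev spaces (Subsection 3.2).

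Our aim is to solve (1) by outer Bregman projections under $(C1)$ and $(C2)$ alone. This cannot be done with (3) itself, as Proposition 3.4 shows, so we change the way the half spaces (2) are combined. Since $Q\ne\emptyset$, we have $\Gamma_k(\omega)\neq0$ for almost every $\omega$ with $g(\omega,x^k)>0$. For such $\omega$ put

$$u_k(\omega)=\frac{\Gamma_k(\omega)}{\|\Gamma_k(\omega)\|_*},\qquad \theta_k(\omega)=\frac{g(\omega,x^k)}{\|\Gamma_k(\omega)\|_*},\qquad w_k(\omega)=\min\{1,g(\omega,x^k)\}, \tag{4}$$

and let all three vanish for the other $\omega$. Define the affine function

$$h_k(y)=\int_\Omega w_k(\omega)\big[\theta_k(\omega)+\langle u_k(\omega),y-x^k\rangle\big]\,d\mu(\omega)=b_k+\langle a_k,y-x^k\rangle , \tag{5}$$

where $a_k=\int w_ku_k\,d\mu$ and $b_k=\int w_k\theta_k\,d\mu$. Let $S_k=\{y:h_k(y)\le0\}$. Starting from any $x^0\in X$, the *Surrogate Method (SM)* is

$$x^{k+1}=\Pi^f_{S_k}(x^k), \tag{6}$$

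and the *Anchored Surrogate Method (ASM)* is

$$x^{k+1}=\Pi^f_{S_k\cap W_k}(x^0),\qquad W_k=\{y:\ell_k(y)\le0\},\qquad \ell_k(y)=\langle Jx^k-Jx^0,x^k-y\rangle . \tag{7}$$

When there is only one constraint, the SM is the OBPM.

The weights in (5) have a geometric explanation. A very steep constraint may be badly violated at $x^k$ while the distance $\theta_k(\omega)$ from $x^k$ to $H_k(\omega)$ is tiny. Such a constraint contributes almost nothing to (3), but in (5) its unit normal keeps a substantial weight. We show that if $b_k\to0$ while the violations persist, then every fixed point of the space eventually lies inside $S_k$ with a uniform margin. This margin forces the multipliers to be summable, and it takes the place of $(C3)$.

Several ingredients of (5)–(7) are known. Subgradient projections go back to Polyak [19] and Censor and Lent [10], and weighted surrogate half spaces were used by Yang and Murty [21] and Combettes [11]. The second half space in (7) is Haugazeau's device [13], which Bauschke and Combettes [5] extended to Bregman distances. Combining half spaces in the dual space is the usual way of avoiding $(C4)$; see [3]. The OBPM was studied further in [8], through the relation between total and uniform convexity. Randomized projection methods are treated in [12], [15] and [17].

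The main new point is the removal of $(C3)$. In infinite dimensions, the convergence theorems known to us for subgradient projections with a bounded number of half spaces assume bounded subgradients, or a demiclosedness property deduced from them. See [2], [11], [19] and [6, Lemma 5.1]. The closest exception is due to Bauschke, Chen and Wang [4]. They obtain norm convergence for one continuous convex function on a Hilbert space, but their method keeps all the half spaces generated so far. The ASM keeps two, and it applies to measurable families on Banach spaces with no integrability assumption. Our margin estimate develops an observation from the analysis of normalized subgradient steps [18, Section 3.2]: a subgradient at a point where the function is large separates that point from a ball on which the function is small.

As in the OBPM, the quantities (4) can be computed in parallel. A step of the SM then requires one scalar multiplier, and a step of the ASM requires two. Subsection 2.8 shows that finite samples can replace the integrals.

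## 2. CONVERGENCE ANALYSIS OF THE SURROGATE METHODS

**2.1.** Put $x^*=\Pi_Q^f(x^0)$ and

$$E=\{x\in X: D_f(x^*,x)\le D_f(x^*,x^0)\}.$$

This set contains $x^0$ and $x^*$. It is bounded, because $\|Jx\|_*=r\|x\|^{r-1}$ and $D_f(y,x)=\|y\|^r+(r-1)\|x\|^r-\langle Jx,y\rangle$. Denote its diameter by $d$.

For a nonempty bounded set $B$, the modulus of total convexity

$$\nu_f(B,t)=\inf\{D_f(y,x):x\in B,\ \|y-x\|=t\}$$

vanishes at $t=0$ and is strictly increasing on $[0,\infty)$; see [7] and [9, Lemma 2.4]. We write $\nu=\nu_f(E,\cdot)$. We shall use the identity

$$D_f(z,x)=D_f(z,y)+D_f(y,x)+\langle Jy-Jx,z-y\rangle \tag{8}$$

and, for $x,y\in E$, the inequalities

$$\nu(\|y-x\|)\le D_f(y,x)\le\langle Jy-Jx,y-x\rangle\le d\,\|Jy-Jx\|_* . \tag{9}$$

Constraint violations are measured by

$$\rho(x)=\int_\Omega\min\{1,g^+(\omega,x)\}\,d\mu(\omega),\qquad V(x)=\int_\Omega g^+(\omega,x)\,d\mu(\omega)\in[0,\infty].$$

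**Theorem.** *Assume $(C1)$, $(C2)$ and $Q\ne\emptyset$. For every $r\in(1,\infty)$, every $x^0\in X$ and every choice of measurable selectors, the SM and the ASM are well defined. Their iterates lie in $E$ and satisfy $\|x^{k+1}-x^k\|\to0$. Moreover:*

*(I) Every weak accumulation point of an SM sequence belongs to $Q$. If $J$ is weakly sequentially continuous, the whole sequence converges weakly to a point of $Q$.*

*(II) Every ASM sequence converges in norm to $x^*=\Pi^f_Q(x^0)$. Consequently, $g^+(\omega,x^k)\to0$ for almost every $\omega$.*

*(III) If $(C3)$ also holds, there is $L>0$ such that, for both methods,*

$$\sum_{k=0}^\infty\nu\big(V(x^k)/L\big)\le D_f(x^*,x^0). \tag{10}$$

*In particular, $V(x^k)\to0$. For the ASM we even have $\operatorname{ess\,sup}_\omega g^+(\omega,x^k)\to0$.*

The proof occupies Subsections 2.2–2.7. The set $Q$ is separable and each $g(\omega,\cdot)$ is continuous. After removing a null set from $\Omega$, we may therefore assume that $g(\omega,z)\le0$ for all $\omega\in\Omega$ and all $z\in Q$.

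**2.2.** We begin by checking that (5) makes sense without any integrability hypothesis.

**Lemma.** (i) *There is a jointly measurable map $\Gamma:\Omega\times X\to X^*$ with $\Gamma(\omega,x)\in\partial g(\omega,\cdot)(x)$ for all $(\omega,x)$.*

(ii) *For any $x^k\in X$ and any measurable selector $\Gamma_k$, we have $0\le\theta_k(\omega)\le\|x^k-x^*\|$. The integrals $a_k$ and $b_k$ exist, $\|a_k\|_*\le\rho(x^k)$, and*

$$\|a_k\|_*\le1,\qquad h_k(x^k)=b_k\ge0,\qquad h_k\le0\ \text{ on } Q. \tag{11}$$

(iii) *If $y^n\to y$ weakly and $\rho(y^n)\to0$, then $y\in Q$.*

**Proof.** (i) As a Carathéodory function, $g$ is jointly measurable. Hence so is the directional derivative $g'(\omega,x;v)$ for each fixed $v$. As a function of $v$, it is the continuous support function of the nonempty, weakly compact, convex set $\partial g(\omega,\cdot)(x)$. This set meets the closed ball with center $\xi$ and radius $t$ exactly when

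$$\langle\xi,v\rangle\le g'(\omega,x;v)+t\|v\|$$

for all $v$ in a countable dense subset of $X$. This is a measurable condition on $(\omega,x)$. Every open subset of the separable space $X^*$ is a countable union of closed balls. The measurable selection theorem [1, Theorem 8.1.3] therefore applies.

(ii) For $z\in Q$, the subgradient inequality gives $\theta_k(\omega)+\langle u_k(\omega),z-x^k\rangle\le0$. Taking $z=x^*$ gives the bound on $\theta_k$. Thus $w_ku_k$ and $w_k\theta_k$ are bounded measurable functions. The remaining assertions follow by integration, since $\int w_k\,d\mu=\rho(x^k)$.

(iii) Along a subsequence, $g^+(\omega,y^n)\to0$ a.e. Each $g(\omega,\cdot)$ is weakly lower semicontinuous, so $g(\omega,y)\le0$ a.e. □

**2.3.** The next lemma collects the basic identities of the two methods. It uses no property of $h_k$ other than (11). We write $F=D_f(\cdot,x^0)$.

**Lemma.** *Both methods are well defined and have the following properties.*

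(i) *For the SM there are $\lambda_k\ge0$ such that $Jx^{k+1}=Jx^k-\lambda_ka_k$ and, for all $z\in Q$,*

$$D_f(z,x^{k+1})+D_f(x^{k+1},x^k)+\lambda_k|h_k(z)|=D_f(z,x^k). \tag{12}$$

(ii) *For the ASM we have $Q\subseteq W_k$, and there are $\alpha_k,\lambda_k\ge0$ such that*

$$\ell_{k+1}=\alpha_k\ell_k+\lambda_kh_k. \tag{13}$$

*The sequence $\{F(x^k)\}$ is nondecreasing and bounded above by $F(x^*)$, and*

$$F(y)=F(x^k)+D_f(y,x^k)-\ell_k(y)\qquad\text{for all } y\in X. \tag{14}$$

(iii) *For both methods, $x^k\in E$ and*

$$\sum_{k=0}^\infty D_f(x^{k+1},x^k)\le D_f(x^*,x^0),\qquad b_k\le\|a_k\|_*\|x^{k+1}-x^k\|,\qquad \|x^{k+1}-x^k\|\to0. \tag{15}$$

**Proof.** Each projection is taken over a set defined by one or two affine inequalities. Whenever this set is nonempty, Farkas' lemma provides Lagrange multipliers, and no qualification condition is needed.

(i) The set $S_k$ contains $Q$. Hence $x^{k+1}$ exists, and $Jx^{k+1}=Jx^k-\lambda_ka_k$ with $\lambda_k\ge0$ and $\lambda_kh_k(x^{k+1})=0$. It follows that

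$$\langle Jx^{k+1}-Jx^k,z-x^{k+1}\rangle=-\lambda_kh_k(z)=\lambda_k|h_k(z)|,$$

and (8) gives (12).

(ii) We have $W_0=X$. Suppose that $Q\subseteq W_k$. Then $S_k\cap W_k\supseteq Q$, so $x^{k+1}$ exists. There are $\alpha_k,\lambda_k\ge0$ with

$$Jx^{k+1}-Jx^0=\alpha_k(Jx^k-Jx^0)-\lambda_ka_k,\qquad \alpha_k\ell_k(x^{k+1})=\lambda_kh_k(x^{k+1})=0 .$$

The two sides of (13) thus have the same linear part, and both vanish at $x^{k+1}$. This proves (13), which in turn gives $Q\subseteq W_{k+1}$.

Formula (14) is an instance of (8). Taking $y=x^{k+1}$ and $y=x^*$ in it, we obtain

$$F(x^k)+D_f(x^{k+1},x^k)\le F(x^{k+1}),\qquad F(x^k)+D_f(x^*,x^k)\le F(x^*). \tag{16}$$

(iii) The inclusion $x^k\in E$ and the bound on the series follow from (12) with $z=x^*$, or from (16). By (9), $\|x^{k+1}-x^k\|\to0$. The estimate of $b_k$ follows from $h_k(x^{k+1})\le0$. □

**2.4.** By (15), $b_k\to0$. Without bounded subgradients, this does not say that the violations are small. The following lemma, which is the key to the theorem, describes what happens when they are not.

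**Lemma.** *Let $\{x^k\}$ be any bounded sequence, let $h_k$ be given by (5), and suppose that $b_k\to0$.*

(i) *For every $y\in X$ and $\varepsilon>0$ there are $\delta>0$ and $K$ such that*

$$k\ge K\ \text{ and }\ \rho(x^k)\ge\varepsilon\quad\Longrightarrow\quad h_k(y)\le-\delta .$$

(ii) *If $\{x^k\}$ converges in norm, then $\rho(x^k)\to0$.*

**Proof.** (i) Put $m(\omega)=g^+(\omega,y)+1$. Let $s(\omega)$ be the largest number of the form $1/n$, with $n$ a positive integer, such that

$$g(\omega,y+v)\le m(\omega)\quad\text{whenever }\|v\|\le 1/n .$$

It exists because $g(\omega,\cdot)$ is continuous at $y$. The function $s$ is measurable, since the condition need only be checked on a countable dense subset of the ball.

Suppose that $g(\omega,x^k)>0$. For $\|v\|\le s(\omega)$, the subgradient inequality gives

$$g(\omega,x^k)+\langle\Gamma_k(\omega),y+v-x^k\rangle\le m(\omega).$$

Taking the supremum over $v$ and dividing by $\|\Gamma_k(\omega)\|_*$, we get

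$$\theta_k(\omega)+\langle u_k(\omega),y-x^k\rangle+s(\omega)\le \frac{m(\omega)\,\theta_k(\omega)}{g(\omega,x^k)} .$$

Define

$$\psi_k=w_k\big[\theta_k+\langle u_k,y-x^k\rangle+s\big].$$

Since $w_k\le g^+(\cdot,x^k)$, we have $\psi_k\le m\theta_k$ on $\Omega$. By Lemma 2.2(ii), we also have $\psi_k\le Cw_k\le C$, where

$$C=1+\sup_k\big(\|x^k-x^*\|+\|y-x^k\|\big).$$

Hence $\psi_k\le\min\{C,(Cm\,w_k\theta_k)^{1/2}\}$. For every $M>0$, the Cauchy–Schwarz inequality now yields

$$h_k(y)+\int_\Omega w_ks\,d\mu=\int_\Omega\psi_k\,d\mu\le C\mu\{m>M\}+(CMb_k)^{1/2}.$$

Letting first $k\to\infty$ and then $M\to\infty$, we find that

$$\limsup_{k\to\infty}\Big(h_k(y)+\int_\Omega w_ks\,d\mu\Big)\le0. \tag{17}$$

Choose $t>0$ with $\mu\{s<t\}\le\varepsilon/2$. If $\rho(x^k)\ge\varepsilon$, then

$$\int_\Omega w_ks\,d\mu\ge t\big(\rho(x^k)-\mu\{s<t\}\big)\ge t\varepsilon/2 .$$

By (17), the assertion holds with $\delta=t\varepsilon/4$.

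(ii) Let $y=\lim x^k$. Then $h_k(y)=b_k+\langle a_k,y-x^k\rangle\to0$. By (i), for each $\varepsilon>0$ only finitely many $k$ satisfy $\rho(x^k)\ge\varepsilon$. □

**2.5.** For the SM, the margin implies that each late iterate is close in norm to an iterate with small violation. This is enough to prove (I).

**Lemma.** *Every SM sequence has the properties stated in (I).*

**Proof.** Fix $\varepsilon>0$ and let $B=\{k:\rho(x^k)\ge\varepsilon\}$. By (12), $\sum_k\lambda_k|h_k(x^*)|<\infty$. Lemma 2.4(i) with $y=x^*$ then gives $\sum_{k\in B}\lambda_k<\infty$. Thus

$$\sigma_k:=\sum_{j\in B,\ j\ge k}\lambda_j\longrightarrow0 .$$

If $k,k+1,\dots,m-1$ all belong to $B$, then $\|Jx^m-Jx^k\|_*\le\sigma_k$. By (9),

$$\nu(\|x^m-x^k\|)\le d\,\sigma_k . \tag{18}$$

If $B$ contained all large integers, (18) would make $\{x^k\}$ a Cauchy sequence. Lemma 2.4(ii) would then give $\rho(x^k)\to0$, a contradiction. So for every $k$ there is a least integer $m_\varepsilon(k)\ge k$ outside $B$. By (18),

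$$\rho\big(x^{m_\varepsilon(k)}\big)<\varepsilon,\qquad \lim_{k\to\infty}\big\|x^{m_\varepsilon(k)}-x^k\big\|=0 .$$

Let $z$ be the weak limit of a subsequence of $\{x^k\}$. Choose indices $k_1<k_2<\cdots$ in that subsequence so that $y^n=x^{m_{1/n}(k_n)}$ satisfies $\|y^n-x^{k_n}\|\le1/n$. Then $y^n\to z$ weakly and $\rho(y^n)<1/n$. By Lemma 2.2(iii), $z\in Q$.

Finally, suppose that $J$ is weakly sequentially continuous, and let $z,z'$ be two weak accumulation points. Both lie in $Q$, so (12) shows that $D_f(z,x^k)-D_f(z',x^k)$ converges. Hence $\langle Jx^k,z-z'\rangle$ converges. Computing its limit along the two subsequences gives $\langle Jz-Jz',z-z'\rangle=0$. Thus $z=z'$. □

**2.6.** For the ASM, the coefficients $\alpha_k$ in (13) could wear down the margin gained at $x^*$. We rule this out by applying Lemma 2.4 at the initial point as well.

**Lemma.** *Every ASM sequence converges in norm to $x^*$.*

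**Proof.** We first show that

$$\liminf_{k\to\infty}\rho(x^k)=0. \tag{19}$$

Suppose not. By Lemma 2.4(i), there are $\delta>0$ and $K$ such that

$$h_k(x^0)\le-\delta,\qquad h_k(x^*)\le-\delta\qquad(k\ge K). \tag{20}$$

Since $h_K(x^K)\ge0$, we have $x^K\ne x^0$. Put $p_k=\ell_k(x^0)$. Formula (14) with $y=x^0$ shows that $p_k\ge F(x^k)\ge F(x^K)>0$ for $k\ge K$.

The functions $\ell_k$ and $h_k$ are uniformly bounded on $E$. So are the normalized functions $\hat\ell_k=\ell_k/p_k$, $k\ge K$, which satisfy $\hat\ell_k(x^0)=1$. Dividing (13) by $p_{k+1}$ gives

$$\hat\ell_{k+1}=\beta_k\hat\ell_k+\tau_kh_k,\qquad \beta_k,\tau_k\ge0 .$$

Evaluating this at $x^0$ and using (20), we obtain

$$\beta_k=1-\tau_kh_k(x^0)\ge1 .$$

Since $\hat\ell_k(x^*)\le0$, evaluation at $x^*$ then gives

$$\hat\ell_{k+1}(x^*)\le\hat\ell_k(x^*)-\delta\tau_k .$$

The sequence $\{\hat\ell_k(x^*)\}$ is bounded, so $\sum_{k\ge K}\tau_k<\infty$.

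Next, $\hat\ell_{k+1}-\hat\ell_k=\tau_k\big(h_k-h_k(x^0)\hat\ell_k\big)$. Hence $|\hat\ell_{k+1}-\hat\ell_k|\le C\tau_k$ on $E$, for some constant $C$. Because $\hat\ell_m(x^m)=0$, it follows that

$$|\hat\ell_k(x^m)|\le C\sum_{j\ge k}\tau_j\qquad(m>k\ge K).$$

By (14),

$$D_f(x^m,x^k)=F(x^m)-F(x^k)+p_k\hat\ell_k(x^m).$$

The sequence $\{F(x^k)\}$ converges and $\{p_k\}$ is bounded. The right-hand side therefore tends to zero as $k\to\infty$, uniformly in $m>k$. By (9), $\{x^k\}$ converges in norm, and Lemma 2.4(ii) gives $\rho(x^k)\to0$. This contradiction proves (19).

By (19) and Lemma 2.2(iii), some subsequence of $\{x^k\}$ converges weakly to a point $z\in Q$. Since $F$ is weakly lower semicontinuous,

$$F(x^*)\le F(z)\le\lim_{k\to\infty}F(x^k)\le F(x^*).$$

The second inequality in (16) now gives $D_f(x^*,x^k)\to0$. By (9), $x^k\to x^*$. □

The last assertion of (II) follows from the continuity of the functions $g(\omega,\cdot)$.

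**2.7.** Only the quantitative part of the theorem remains.

**Lemma.** *If $(C3)$ holds, then the assertions of (III) hold.*

**Proof.** Let $E'$ be the set of points at distance at most $1$ from $E$. Apply $(C3)$ on a countable dense subset of $E'$. By continuity, $|g(\omega,\cdot)|\le M_{E'}$ on $E'$ for all $\omega$ outside a single null set. For these $\omega$, every subgradient of $g(\omega,\cdot)$ at a point of $E$ has norm at most $L=2M_{E'}$.

Write $g_k=g^+(\cdot,x^k)$. Since $w_k$ is a nondecreasing function of $g_k$,

$$\big(w_k(\omega)-w_k(\omega')\big)\big(g_k(\omega)-g_k(\omega')\big)\ge0 .$$

Integrating in both variables gives $\int w_kg_k\,d\mu\ge\rho(x^k)V(x^k)$. Together with (15) and $\|a_k\|_*\le\rho(x^k)$, this yields

$$\frac{\rho(x^k)V(x^k)}{L}\le b_k\le\rho(x^k)\,\|x^{k+1}-x^k\| .$$

Hence $V(x^k)\le L\|x^{k+1}-x^k\|$; this is also true when $\rho(x^k)=0$. Now (9) and (15) imply (10) and $V(x^k)\to0$.

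Finally, $g(\omega,x^k)\le\langle\Gamma_k(\omega),x^k-x^*\rangle\le L\|x^k-x^*\|$ a.e. For the ASM, the right-hand side tends to zero by (II). □

**2.8.** The integrand in (5) is bounded, so it can be sampled with no moment condition on $g$ or its subgradients. Fix $\Gamma$ as in Lemma 2.2(i) and take $\Gamma_k=\Gamma(\cdot,x^k)$. Let $\omega_{k,i}$, for $k\ge0$ and $1\le i\le n_k$, be independent with law $\mu$. The *sampled* SM and ASM are obtained by replacing $h_k$ with

$$\tilde h_k(y)=\frac1{n_k}\sum_{i=1}^{n_k}w_k(\omega_{k,i})\big[\theta_k(\omega_{k,i})+\langle u_k(\omega_{k,i}),y-x^k\rangle\big].$$

**Proposition.** *Assume $(C1)$, $(C2)$ and $Q\ne\emptyset$, and let $n_k$ be positive integers with $n_k/\log k\to\infty$. With probability one, the sampled SM satisfies (I) and the sampled ASM satisfies (II).*

**Proof.** We may assume that $d>0$, since otherwise the iterates are constant and equal to $x^*$. The functions $\tilde h_k$ have the properties (11), so Lemma 2.3 applies to them. In particular, $x^k\in E$ and $\tilde h_k(x^k)\to0$.

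Each $x^k$ is a measurable function of the earlier samples, with respect to their completed $\sigma$-field [1, Theorem 8.2.11]. Let $y$ be one of $x^k$, $x^0$, $x^*$. Conditionally on the earlier samples, $\tilde h_k(y)$ is an average of $n_k$ independent variables with values in $[-2d,2d]$ and mean $h_k(y)$. Hoeffding's inequality gives, for $t>0$,

$$\mathbb P\big(|\tilde h_k(y)-h_k(y)|>t\big)\le2\exp\big(-n_kt^2/(8d^2)\big).$$

This bound is summable in $k$. By the Borel–Cantelli lemma, all three differences tend to zero almost surely.

On this event $b_k=h_k(x^k)\to0$, so Lemma 2.4 applies to the realized sequence. Its part (i) then holds for $\tilde h_k$ at $y=x^0$ and $y=x^*$, with $\delta/2$ in place of $\delta$. The proofs of Lemmas 2.5 and 2.6 use Lemma 2.4(i) only at these two points. They therefore apply with $\tilde h_k$ in place of $h_k$. □

## 3. APPLICABILITY IN PARTICULAR BANACH SPACES

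**3.1.** In a Hilbert space with $r=2$, the SM reads $x^{k+1}=x^k-b_ka_k/\|a_k\|^2$ whenever $x^k\notin Q$. Here $J$ is weakly sequentially continuous, as it is in $\ell^p$ with $r=p$. In these cases (I) gives weak convergence of the whole sequence.

When $\Omega$ is a single point, separability plays no role in the proofs, and we obtain the following statement about Polyak's classical iteration. To our knowledge it is new even in this setting.

**Corollary.** *Let $g$ be a continuous convex function on a Hilbert space, with $\{g\le0\}\ne\emptyset$. Let $\gamma_k\in\partial g(x^k)$ and*

$$x^{k+1}=x^k-\frac{g(x^k)}{\|\gamma_k\|^2}\,\gamma_k\quad\text{if } g(x^k)>0,\qquad x^{k+1}=x^k\quad\text{otherwise}.$$

*Then $\{x^k\}$ converges weakly to a point of $\{g\le0\}$, whether or not $g$ is bounded on bounded sets.*

Under $(C3)$, inequality (10) gives a rate. Let $X$ be a separable Lebesgue space $\mathcal L^p$ or a Sobolev space $\mathcal W^{m,p}$, with $1<p<\infty$. Take $r=\max\{2,p\}$. The modulus of convexity of $X$ is then of power type $r$, and so $D_f(y,x)\ge c\|y-x\|^r$ for some $c>0$ [20]. By (10), both methods satisfy

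$$\sum_{k=0}^\infty V(x^k)^r\le\frac{L^r}{c}D_f(x^*,x^0),\qquad\text{and hence}\qquad\min_{j\le k}V(x^j)=o(k^{-1/r}).$$

This is the order familiar from mirror descent. Without $(C3)$ we claim no rate.

**3.2.** Problems that violate $(C3)$ arise naturally in Sobolev spaces. Let $S\subset\mathbb R^2$ be a bounded domain, and let $X=\mathcal W_0^{1,2}(S)$ with norm $\|\nabla x\|_2$. By the results of Trudinger and Moser [16], $\int_Se^{\alpha x^2}dt$ is finite for every $x\in X$ and every $\alpha>0$. Its supremum over the unit ball is infinite when $\alpha>4\pi$. Consider

$$g(\omega,x)=\int_S\exp\big((x(t)-\varphi(\omega,t))^2\big)\,dt-c(\omega),$$

where $c$ is measurable, $\varphi$ is jointly measurable, and each $\varphi(\omega,\cdot)$ is bounded. We have

$$\tfrac12x^2-\varphi^2\le(x-\varphi)^2\le2x^2+2\varphi^2 .$$

The upper bound shows that $g$ is finite. It satisfies $(C1)$ by Tonelli's theorem, and $(C2)$ by convexity of the integrand and Fatou's lemma. The lower bound shows that every $g(\omega,\cdot)$ is unbounded on the ball of radius $6$. Thus $(C3)$ fails, and multiplying the constraints by positive factors cannot restore it. If the system is consistent, the ASM nevertheless converges in the Sobolev norm.

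**3.3.** We now return to the unmodified iteration (3). For it, the uniformity in $(C3)$ can be dropped. Neither is the extra condition on the modulus needed (compare [8]).

**Proposition.** *Assume $(C1)$, $(C2)$ and $(C4)$, and suppose that almost every $g(\omega,\cdot)$ is bounded on bounded sets. Then every OBPM sequence is bounded, satisfies $g^+(\omega,x^k)\to0$ a.e., and has all its weak accumulation points in $Q$. If $(C3)$ holds, then also $V(x^k)\to0$.*

**Proof.** The sequence is well defined by [9, Lemma 2.3], whose proof does not use $(C3)$. Let $z$ be as in $(C4)$ and put $T_k(\omega)=\Pi^f_{H_k(\omega)}(x^k)$. As in (12),

$$D_f(z,T_k(\omega))+D_f(T_k(\omega),x^k)\le D_f(z,x^k).$$

Following [9], we integrate and apply Jensen's inequality. This shows that $\{D_f(z,x^k)\}$ is nonincreasing, so $\{x^k\}$ is bounded, and that

$$\int_\Omega\sum_{k=0}^\infty D_f(T_k(\omega),x^k)\,d\mu(\omega)\le D_f(z,x^0).$$

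The series is therefore finite a.e. By total convexity on bounded sets, $\theta_k(\omega)\le\|T_k(\omega)-x^k\|\to0$ a.e. For almost every $\omega$, the sequence $\{\Gamma_k(\omega)\}$ is bounded. Hence $g^+(\omega,x^k)=\|\Gamma_k(\omega)\|_*\theta_k(\omega)\to0$ a.e. The other assertions follow from Lemma 2.2(iii) and dominated convergence. □

**3.4.** The boundedness assumption in Proposition 3.3 cannot be dropped for even one constraint of positive measure. The same example shows that Proposition 2.8 fails for $n_k\equiv1$, when the sampled SM is the usual random subgradient projection method. Its first step uses rotations through successive coordinate planes, an idea familiar from Hundal's example [14].

**Proposition.** *Let $X=\ell^2$, $r=2$ and $\Omega=\{0,1,2,\dots\}$. There are a probability measure $\mu$, a function $g$ and a point $x^0$ with the following properties.*

(i) *$g(n,\cdot)$ is linear and continuous for $n\ge1$, $g(0,\cdot)$ is convex and continuously differentiable, and $0\in Q$. In particular, $(C1)$, $(C2)$ and $(C4)$ hold.*

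(ii) *The OBPM sequence is bounded, $V(x^k)\to\infty$, and none of its weak accumulation points lies in $Q$.*

(iii) *With probability at least $0.98$, the conclusions of (ii) also hold for $x^{k+1}=\Pi^f_{H_k(\omega_k)}(x^k)$, where the $\omega_k$ are independent with law $\mu$.*

**Proof.** Let $e_0,e_1,\dots$ be the standard basis and let $\eta=0.01$. In this setting Bregman projections are metric projections.

*Step 1: the linear constraints.* For $m\ge1$ put $N_m=2^{m+5}$ and $\phi_m=\pi/(2N_m)$. Let $R_1=1$ and $R_{m+1}=R_m\cos^{N_m}\phi_m$. Then

$$R_m\ge1-\sum_{j\ge1}N_j\phi_j^2/2=1-\pi^2/256>0.96 .$$

Number the pairs $(m,i)$, $1\le i\le N_m$, lexicographically by $n=1,2,\dots$. Put $y_0=e_1$ and

$$y_n=R_m\cos^i\!\phi_m\,\big(\cos(i\phi_m)e_m+\sin(i\phi_m)e_{m+1}\big),\qquad c_n=\sin(i\phi_m)e_m-\cos(i\phi_m)e_{m+1}.$$

Define $g(n,x)=\langle c_n,x\rangle$, and let $P_n$ be the projection onto $C_n=\{x:\langle c_n,x\rangle\le0\}$. Direct calculation gives

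$$\langle c_n,y_n\rangle=0,\qquad y_{n-1}=y_n+\|y_{n-1}\|\sin\phi_m\,c_n,\qquad y_j\in C_n\quad(j\ge n).$$

Thus $P_n$ maps the segment $[y_{n-1},y_n]$ to $y_n$, and each $P_j$ with $1\le j<n$ fixes this segment pointwise. All points of these segments have norms in $[0.96,1]$.

*Step 2: the measure.* Let $\mu_1=1/4$. Given $\mu_n$, choose first a positive integer $K_n$ and then $\mu_{n+1}\in(0,\mu_n/2]$ such that

$$(1-\mu_n)^{K_n}\le\eta2^{-n},\qquad 2K_n\mu_{n+1}\le\eta2^{-n}. \tag{21}$$

Put $\mu_0=1-\sum_{n\ge1}\mu_n\ge1/2$ and $\mu(\{n\})=\mu_n$. The operator $T=\mu_0I+\sum_{n\ge1}\mu_nP_n$ is nonexpansive and commutes with translation by $e_0$.

Let $v^0,v^1,\dots$ be the sequence obtained by listing, for $n=1,2,\dots$, the *$n$-th block*

$$y_n+(1-\mu_n)^i(y_{n-1}-y_n),\qquad i=0,\dots,K_n-1 .$$

Then $v^k\to0$ weakly and $v^k\perp e_0$. If $v$ lies in the $n$-th block, Step 1 gives

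$$\big\|Tv-y_n-(1-\mu_n)(v-y_n)\big\|\le\sum_{j>n}\mu_j\le2\mu_{n+1}.$$

The point $y_n+(1-\mu_n)(v-y_n)$ is the successor of $v$, except at the end of the block. There it differs from the successor $y_n$ by at most $(1-\mu_n)^{K_n}$. By (21),

$$\sum_{k=0}^\infty\|Tv^k-v^{k+1}\|\le2\eta . \tag{22}$$

*Step 3: the steep constraint.* When $v^k$ lies in the $n$-th block, put $\varepsilon_k=\eta2^{-n}/K_n$. Then $\sum_k\varepsilon_k=\eta$. Choose strictly increasing integers $M_k$ with

$$M_k\ge3/\varepsilon_k,\qquad(3/2)^{M_k}\ge2+\sum_{j<k}3^{M_j}.$$

Define

$$g(0,x)=\langle e_0,x\rangle+\sum_{j=0}^\infty t_j(x)^{M_j},\qquad t_j(x)=\max\{0,2\langle v^j,x\rangle\}.$$

Since $v^j\to0$ weakly, each point has a neighborhood on which $t_j\le1/2$ for all large $j$. The series and its termwise derivative therefore converge locally uniformly. Also $g(0,0)=0$, and (i) follows.

Let $G$ be the subgradient projector of $g(0,\cdot)$. We claim that

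$$\|x-v^k-e_0\|\le3\eta\quad\Longrightarrow\quad g(0,x)\ge(3/2)^{M_k}\ \text{ and }\ \|Gx-x\|\le\varepsilon_k . \tag{23}$$

Indeed, such a point satisfies $\|x\|\le3/2$ and $0<\langle e_0,x\rangle<2$. Moreover, $t_j(x)\le3$ for all $j$, and $t_k(x)\ge2(0.96^2-0.03)>3/2$. Put $B=\sum_{j\ge k}t_j(x)^{M_j}$. The choice of $M_k$ gives

$$(3/2)^{M_k}\le B\le g(0,x)\le2B .$$

The gradient $\gamma$ of $g(0,\cdot)$ at $x$ satisfies

$$\langle\gamma,x\rangle=\langle e_0,x\rangle+\sum_jM_jt_j(x)^{M_j}\ge M_kB .$$

Therefore $\|Gx-x\|=g(0,x)/\|\gamma\|\le2\|x\|/M_k\le\varepsilon_k$, which proves (23).

*Step 4: proof of (ii).* Take $x^0=v^0+e_0$. Iteration (3) reads

$$x^{k+1}=Tx^k+\mu_0(Gx^k-x^k).$$

Let $d_k=\|x^k-v^k-e_0\|$. As long as $d_k\le3\eta$, (23) gives

$$d_{k+1}\le d_k+\|Tv^k-v^{k+1}\|+\varepsilon_k .$$

Since $d_0=0$, induction and (22) show that $d_k\le3\eta$ for all $k$. Thus the sequence is bounded, and $V(x^k)\ge\mu_0(3/2)^{M_k}\to\infty$. Every weak accumulation point $z$ satisfies $g(0,z)\ge\langle e_0,z\rangle\ge0.97$, so $z\notin Q$.

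*Step 5: proof of (iii).* Consider the event that, for every $n\ge1$, the first $K_n$ draws contain $n$ and contain no larger index. By (21), its probability is at least $1-2\eta=0.98$. On this event, the positive indices make their first appearances in the natural order.

Let $n(k)$ be the largest index among the first $k$ draws, with $n(0)=0$. Then $n(k)\to\infty$, and $n(k)=n-1$ for at most $K_n$ values of $k$. We compare $x^k$ with $z^k=y_{n(k)}+e_0$, noting that $x^0=z^0$.

If $\omega_k=j\ge1$, then $P_jz^k=z^{k+1}$, so $\|x^{k+1}-z^{k+1}\|\le\|x^k-z^k\|$. If $\omega_k=0$ and $n(k)=n-1$, then $z^{k+1}=z^k$ and $y_{n-1}$ is the first point of the $n$-th block. Provided that $\|x^k-z^k\|\le3\eta$, (23) shows that the distance grows by at most $\eta2^{-n}/K_n$.

These increments sum to at most $\eta$. By induction, $\|x^k-z^k\|\le\eta$ for all $k$. The conclusions now follow from (23), as in Step 4. □
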